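\documentclass[reqno,11pt]{amsart}
\usepackage[top=1.2in,bottom=1.0in,left=1.0in,right=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Extended cyclic reduction with a monotone pairing]{Forward error analysis of the extended cyclic reduction algorithm with a monotone pairing of the zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{extended cyclic reduction algorithm, forward error analysis, principal submatrix, interlacing, comparison matrix}
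\subjclass[2020]{65F05, 65G50, 65N22}

\begin{abstract}
The extended cyclic reduction algorithm solves systems with the matrix $M=R\otimes I+I\otimes B$ by shifted solves with $B$. For tridiagonal $R$ of order $n=2^k-1$, Diao, Hu and Ma identified its matrix polynomials with characteristic polynomials of principal submatrices and bounded the errors of individual products. We extend the identification to every sparsity pattern and elimination order, and we bound the error of the complete algorithm.

Let $B$ and $R$ be symmetric, let $R$ be tridiagonal or have nonpositive off-diagonal entries, and let $M$ be positive definite with condition number $\kappa$. Suppose that the zeros are paired so that all factors are nonincreasing. If the only errors are backward errors of norm at most $\eta\|M\|$ in the shifted solves and $2\eta\kappa<1$, then the relative error in the energy norm is at most $4\eta\kappa/(1-2\eta\kappa)$. This bound is independent of the dimensions and, to first order, optimal within a factor of four. For positive definite tridiagonal $B$ and $R$, unit roundoff $\uu$ and zeros of relative accuracy $\uu$, the total floating-point error is at most $(55\kappa+200n\sqrt\kappa)\uu$ whenever this number is at most $1/2$. With the earlier pairing, or with zeros of only absolute accuracy, a single error of size $\uu$ can cause an error of order $\kappa^{3/2}\uu$.
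\end{abstract}

\maketitle

\section{Introduction}

Finite difference and spectral discretizations of separable elliptic equations lead to linear systems
\begin{equation}\label{system}
Mx=y,\qquad M=R\otimes I+I\otimes B,\qquad R\in\RR^{n\times n},\quad B\in\RR^{m\times m},
\end{equation}
where $x$ and $y$ consist of blocks $x_i,y_i\in\RR^m$. For the Poisson equation they can be solved by cyclic reduction \cite{BM,BGN}. Swarztrauber's extended cyclic reduction (ECR) algorithm \cite{Sw} admits variable coefficients and periodic boundary conditions. It stores only the zeros of certain polynomials, and it reduces \eqref{system} to $\mathcal O(n\log n)$ shifted systems with $B$. It is part of FISHPACK \cite{SS} and underlies Shen's fast Legendre--Galerkin solver \cite{Shen}.

The stability of several related methods has been studied. For constant coefficients, Buzbee, Golub and Nielson \cite{BGN} treated Buneman's variants, and Rossi and Toivanen \cite{RT} treated a partial fraction variant. Under diagonal dominance, Amodio and Mazzia \cite{AM} analyzed scalar cyclic reduction, and Yalamov and Pavlov \cite{YP} analyzed the block version with explicitly formed blocks. Massei and Robol \cite{MR} gave a different, divide-and-conquer solver for positive definite systems \eqref{system}. With $\ell$ levels and condition number $\kappa$, it amplifies small relative residuals of the subproblems by at most $(\ell+1)^2\kappa$, and the dependence on $\kappa$ improves to $\sqrt\kappa$ for M-matrices. These results do not cover the products of linear factors used in the ECR algorithm with variable coefficients.

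The closest work is that of Diao, Hu and Ma \cite{DHM}. Their main theorem states that, for tridiagonal $R$ of order $2^k-1$, the ECR polynomials are, up to sign, characteristic polynomials of principal submatrices of $-R$. Their error analysis assumes that $B$ and $R$ are symmetric and tridiagonal with spectra in $[\sqrt\uu,1]$, where $\uu$ is the unit roundoff, and that $R$ is irreducible. They compute the zeros by bisection, propose a pairing of them, and bound the error of one product of factors in terms of its input \cite[Theorems 4.4 and 4.5]{DHM}. For the five-point Laplacian the first of these bounds is of order $\kappa^2\uu$. They do not estimate the error of the computed solution, and we know of no such estimate for the ECR algorithm with variable coefficients.

Our aim is to extend their theorem and to use it to estimate that error. The assumptions are:
\begin{enumerate}[(1)]
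\item $B$ and $R$ are symmetric, and $a_{jk}:=-R_{jk}\ge0$ for $j\ne k$.
\item $M$ is positive definite.
\end{enumerate}
For tridiagonal $R$ the sign condition is no restriction, since it can be enforced by a diagonal similarity with entries $\pm1$. We write $\|\cdot\|$ for the $2$-norm and put
\[
\beta=\lambda_{\min}(M),\qquad \Lambda=\lambda_{\max}(M),\qquad \kappa=\Lambda/\beta,\qquad \|z\|_M=(z\tp Mz)^{1/2}.
\]
The contributions are the following.
\begin{enumerate}[(i)]
\item All coefficients of the reduced systems are expressed through principal minors, for any $n$, any sparsity pattern and any elimination order (Theorem \ref{thm:minors}). This contains \cite[Theorem 3.1]{DHM}. The proof is a short application of a classical path formula.

\item With the monotone pairing \eqref{factors}, the computed solution satisfies
\begin{equation}\label{main}
\|\wh x-x\|_M\le\Big(\frac{4\eta\kappa}{1-2\eta\kappa}+100L\nu\sqrt\kappa\Big)\|x\|_M,
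\end{equation}
provided $\eta\kappa\le1/10$ and $L\nu\sqrt\kappa\le1/200$ (Theorem \ref{thm:main}). Here $\eta$ is the backward error of the shifted solves, $\nu$ is the accuracy of the sums and of the differences of paired zeros, and $L$ is a size parameter that equals $n$ for tridiagonal $R$. This is the main result. Within the error model, neither term can be improved for tridiagonal $R$ by more than a constant factor (Theorem \ref{thm:sharp}).

\item For positive definite tridiagonal $B$ and $R$, with zeros of relative accuracy $\uu$, the floating-point error is at most $(55\kappa+200n\sqrt\kappa)\uu$. If the zeros and the sums have accuracy of order $\uu/n$, it is at most $155\kappa\uu$. Each bound holds when it is at most $1/2$. In the second case, for $\kappa\le\uu^{-1/2}$ and small $\uu$, one refinement step gives a backward stable solution (Corollaries \ref{cor:fl} and \ref{cor:ref}).

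\item With the pairing of \cite{DHM}, or with zeros of only absolute accuracy as in \cite{DHM}, one error of size $\uu$ can cause a relative error of order $\kappa^{3/2}\uu$ in the energy norm and $\kappa^2\uu$ in the $2$-norm, already for $n=7$ (Theorem \ref{thm:bad}).
\end{enumerate}

The key to \eqref{main} is that the errors of the individual solves are never estimated separately and then added. All of them together are majorized by the effect of one rank-one perturbation of a small diagonal matrix. The algebraic identity then evaluates this majorant exactly. Matrices of block norms are a classical comparison tool \cite{FV}, and positivity has been used for componentwise error analysis of cyclic reduction \cite{NP}. Here the blocks are dyadic spectral subspaces of $B$, so no sign condition on $B$ or $y$ is needed.

Section 2 recalls cyclic reduction as an elimination process. Section 3 describes the ECR algorithm and identifies its polynomials. Section 4 contains the error analysis, with one proof deferred to Appendix A.

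\section{Cyclic reduction}

Cyclic reduction is Gaussian elimination in a particular order \cite{Heller}. Fix any total order $\prec$ on $\{1,\dots,n\}$. In the classical \emph{odd-even order}, $n=2^k-1$ and the indices are sorted by the largest power of two dividing them.

Eliminate the unknowns of $T(t)=tI+R$ in the order $\prec$, over the field of rational functions of $t$. When row $i$ becomes the pivot row, denote its diagonal entry by $1/g_i(t)$ and its entry in column $k\succ i$ by $-S_{ik}(t)$. Put $S_{ik}=0$ for $k\preceq i$, and $G=\diag(g_i)$. For symmetric $R$, the resulting triangular factorization is
\begin{equation}\label{LDL}
T=(I-GS)\tp G^{-1}(I-GS),\qquad T^{-1}=WGV,\qquad W=(I-GS)^{-1},\quad V=W\tp.
\end{equation}
The matrix $GS$ is nilpotent, so $W$ is a finite sum of its powers.

Replacing $(B,R)$ by $(B+\rho I,R-\rho I)$ changes neither $M$, nor the shifted matrices used below, nor the error model. In the analysis we may therefore assume
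\begin{equation}\label{normal}
\lambda_{\min}(R)=0,\qquad\text{so that}\qquad \lambda_{\min}(B)=\beta.
\end{equation}
Then $T(t)$ is positive definite for $t>0$. Any symmetric positive definite matrix $H$ may be substituted for $t$, and diagonalizing $H$ gives
\begin{equation}\label{subst}
(R\otimes I+I\otimes H)^{-1}=W(H)G(H)V(H).
\end{equation}
For $H=B$, applying $V$ is the reduction and applying $WG$ is the back-substitution.

\section{The extended cyclic reduction algorithm}

\subsection{Description and implementation of the algorithm}

Let $\Gamma$ be a graph on $\{1,\dots,n\}$ that contains the edge $\{j,k\}$ whenever $a_{jk}\ne0$. Edges of weight zero are allowed, and for tridiagonal $R$ we take the path $1,2,\dots,n$. All paths below are simple, and $a_\pi$ is the product of the weights $a_{jk}$ along the path $\pi$. For an index set $J$, let $R[J]$ be the corresponding principal submatrix and
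\[
f_J(t)=\det(tI+R[J]),\qquad f_\emptyset=1 .
\]

Let $J_i$ be the union of those components of the subgraph induced on $\{j:j\prec i\}$ that are adjacent to $i$. For $k\succ i$, let $\Pi_{ik}$ be the set of paths from $i$ to $k$ whose interior vertices lie in $J_i$. For such a path $\pi$, let $K_\pi$ be the component of $J_i$ containing its interior, with $K_\pi=\emptyset$ if $\pi$ is a single edge. Theorem \ref{thm:minors} will show that
\begin{equation}\label{minors}
g_i=\frac{f_{J_i}}{f_{J_i\cup\{i\}}},\qquad S_{ik}=\sum_{\pi\in\Pi_{ik}}s_\pi,\qquad\text{where}\quad s_\pi:=a_\pi\frac{f_{K_\pi\setminus\pi}}{f_{K_\pi}}.
\end{equation}
The algorithm has three phases.
\begin{enumerate}
\item[(0)] Preprocessing phase. Compute the zeros of the polynomials in \eqref{minors}.
\item[(1)] Reduction phase. For all $k$, in the order $\prec$, compute
\begin{equation}\label{reduction}
p_k=y_k+\sum_{i\prec k}\sum_{\pi\in\Pi_{ik}}s_\pi(B)q_i,\qquad q_k=g_k(B)p_k.
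\end{equation}
\item[(2)] Back-substitution phase. For all $i$, in the reverse order, compute
\begin{equation}\label{back}
x_i=g_i(B)\Big(p_i+\sum_{k\succ i}\sum_{\pi\in\Pi_{ik}}s_\pi(B)x_k\Big).
\end{equation}
\end{enumerate}
For tridiagonal $R$ and the odd-even order, this is the algorithm of \cite{Sw,DHM} up to signs.

Each function $g_i$ or $s_\pi$ is a nonnegative multiple of a quotient $f_{K'}/f_K$ with $K'\subseteq K$. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $R[K]$, and let $\lambda_1\le\dots\le\lambda_{N'}$ be those of $R[K']$. These are the negatives of the zeros. By \eqref{normal} and Cauchy's interlacing theorem,
\begin{equation}\label{interlace}
0\le\mu_j\le\lambda_j\le\mu_{j+N-N'}\qquad(j\le N').
\end{equation}
The \emph{monotone pairing} uses the factors
\begin{equation}\label{factors}
\varphi_j(t)=\frac{t+\lambda_j}{t+\mu_j}=1+\frac{\omega_j}{t+\mu_j}\quad(j\le N'),\qquad
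\varphi_j(t)=\frac{\omega_j}{t+\mu_j}\quad(N'<j\le N).
\end{equation}
Thus $\omega_j=\lambda_j-\mu_j$ for $j\le N'$. For $g_i$ we have $N'=N-1$, and we set $\omega_N=1$. For $s_\pi$ the path has $N-N'+1$ edges. All but one of their weights serve as the $\omega_j$ with $j>N'$, and the remaining weight is applied in a \emph{closing multiplication}. In every case $\omega_j\ge0$.

The factors are applied to a vector $z_0$ in Swarztrauber's increment form. For $j=1,\dots,N$,
\begin{equation}\label{steps}
(B+\mu_jI)d_j=\omega_jz_{j-1},\qquad
z_j=\begin{cases}z_{j-1}+d_j,&j\le N',\\ d_j,&j>N'.\end{cases}
\end{equation}
By contrast, \cite{DHM} evaluates $g_i$ by pairing $\lambda_j$ with $\mu_{j+1}$ and leaving $\mu_1$ unpaired. The increments then have nonpositive coefficients.

Let $L$ be the larger of $n$ and the number of terms in the longest sum in \eqref{reduction} and \eqref{back}, counting $y_k$ or $p_i$. Then $L=n$ if $\Gamma$ is a tree, and $L\le2n$ if $\Gamma$ is a cycle.

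If $\Gamma$ is a path or a cycle, recursive bisection with the separating vertices last gives $\sum_i|J_i|=\mathcal O(n\log n)$. At most two paths start at each $i$, so $\mathcal O(n\log n)$ shifted solves suffice for every $n$. If $\Gamma$ is a tree, eliminating centroids last gives the same sum and at most $\log_2n$ paths from each $i$, hence $\mathcal O(n\log^2n)$ solves. For other graphs the error bounds below remain valid, but we make no claim of efficiency.

\subsection{Results on the matrix polynomials}

Neither symmetry nor the sign condition is needed in this subsection. The following formula is classical, see \cite{MODW}. We include its proof.

\begin{lemma}\label{lem:path}
For $j,k\in J$, one has $(T[J]^{-1})_{jk}=\sum_\pi a_\pi f_{J\setminus\pi}/f_J$, where $\pi$ runs over the paths from $j$ to $k$ in $J$. For $j=k$ the only path is the single vertex, with $a_\pi=1$.
\end{lemma}

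\begin{proof}
For $j=k$ this is Cramer's rule. For $j\ne k$, block inversion gives
\[
(T[J]^{-1})_{jk}=\frac{f_{J\setminus\{j\}}}{f_J}\sum_{l\in J\setminus\{j\}}a_{jl}\big(T[J\setminus\{j\}]^{-1}\big)_{lk}.
\]
The claim follows by induction on $|J|$.
\end{proof}

\begin{theorem}\label{thm:minors}
The identities \eqref{minors} hold for every $R\in\RR^{n\times n}$ and every elimination order.
\end{theorem}

\begin{proof}
The pivot row $i$ is a row of the Schur complement of $T[\{j:j\prec i\}]$ in $T$. Components that are not adjacent to $i$ do not contribute to this row. Its diagonal entry is therefore the Schur complement of $T[J_i]$ in $T[J_i\cup\{i\}]$, which equals $f_{J_i\cup\{i\}}/f_{J_i}$. For $k\succ i$, Lemma \ref{lem:path} gives
\[
S_{ik}=a_{ik}+\sum_{j,l\in J_i}a_{ij}(T[J_i]^{-1})_{jl}\,a_{lk}=\sum_{\pi\in\Pi_{ik}}a_\pi\frac{f_{J_i\setminus\pi}}{f_{J_i}}.
\]
In each quotient, the factors belonging to components other than $K_\pi$ cancel.
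\end{proof}

\begin{remark}
For tridiagonal $R$ and the odd-even order, put $f_i^{(r)}=f_{\{j:|j-i|<2^r\}}$ and $f^{(-1)}=1$. After $r$ levels, any remaining row $i$ could be the next pivot row. Its diagonal entry is thus $f_i^{(r)}/\big(f^{(r-1)}_{i-2^{r-1}}f^{(r-1)}_{i+2^{r-1}}\big)$, and its off-diagonal entries are $-a_\pi/f^{(r-1)}_{i\pm2^{r-1}}$. Inserting these in the next elimination level and clearing denominators gives the recurrence that defines Swarztrauber's polynomials $B_i^{(r)}$, up to the sign $(-1)^r$. Hence $B_i^{(r)}=(-1)^rf_i^{(r)}(B)$, which is \cite[Theorem 3.1]{DHM}.
\end{remark}

\section{Forward error analysis of the extended cyclic reduction algorithm}

We assume (1), (2) and \eqref{normal}, and we use the following error model with parameters $\eta,\nu\ge0$. It is verified for floating-point arithmetic in Section \ref{sec:special}.
\begin{enumerate}
\item[(H1)] Each solve in \eqref{steps} returns $d_j$ with $(B+\mu_jI+E)d_j=\wt\omega_jz_{j-1}$ and $\|E\|\le\sigma:=\eta\Lambda$. The matrix $E$ need not be symmetric and may differ from solve to solve.
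\item[(H2)] For $j\le N'$ one has $|\wt\omega_j-\omega_j|\le\nu\,\lambda_{\min}(B+\lambda_jI)$, and for $j>N'$ one has $\wt\omega_j=\omega_j$. Each vector addition and each closing multiplication has relative error at most $\nu$ in the $2$-norm.
\end{enumerate}
Once a run of the algorithm is fixed, so are its matrices $E$. Let $\wh\varphi_j$ be the matrix obtained from $\varphi_j(B)$ by replacing $(B+\mu_jI)^{-1}$ with $(B+\mu_jI+E)^{-1}$, keeping the exact $\omega_j$. Let $\wh g_i$ and $\wh s_\pi$ be the corresponding ordered products, the latter including the closing weight.

From now on, $G,S,W,V$ without an argument are evaluated at $B$, and $\mathcal B=I\otimes B$. Since $M-\mathcal B$ is positive semidefinite, \eqref{subst} gives
\begin{equation}\label{energy}
\|G^{-1/2}W^{-1}z\|=\|z\|_M\ge\|\mathcal B^{1/2}z\|,\qquad
\|G^{1/2}Vz\|=\|M^{-1/2}z\|\le\|\mathcal B^{-1/2}z\|.
\end{equation}

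\subsection{Consequences of the interlacing of the zeros}

All functions $\varphi_j$, $g_i$ and $s_\pi$ are nonnegative and nonincreasing on $(0,\infty)$. Fix $g=g_i$, and put $F_j=\varphi_j\cdots\varphi_1$ and $\wh F_j=\wh\varphi_j\cdots\wh\varphi_1$.

\begin{lemma}\label{lem:mono}
On $(0,\infty)$, the functions $F_j$ and $g/F_j$ are nonincreasing, while $tg(t)$ is nondecreasing and at most $1$. Moreover, $g(t)\ge1/\Lambda$ for $0<t\le\lambda_{\max}(B)$.
\end{lemma}

\begin{proof}
Both $F_j$ and $g/F_j$ are products of factors \eqref{factors}. In
\[
tg(t)=\frac{t}{t+\mu_1}\prod_{j<N}\frac{t+\lambda_j}{t+\mu_{j+1}},
\]
every factor is nondecreasing and at most $1$ by \eqref{interlace}. Finally, $g(t)\ge1/(t+\mu_N)$ and $\mu_N\le\lambda_{\max}(R)$.
\end{proof}

\begin{lemma}\label{lem:theta}
If $\eta\kappa\le1/10$, then $\wh F_j=(I+\Theta_j)F_j(B)$ for $j\le N$, where
\[
\|\Theta_j\|\le\tfrac14,\qquad \|B^{1/2}\Theta_jB^{-1/2}\|\le\tfrac14.
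\]
\end{lemma}

The proof is given in Appendix A.

\subsection{Forward error caused by the shifted solves}

Let $\wh A$ be the block matrix whose $(k,i)$ block is $\sum_{\pi\in\Pi_{ik}}\wh s_\pi\wh g_i$ for $i\prec k$ and zero otherwise, formed with the factors of the reduction phase. Its exact counterpart is $A=S\tp G$. Let $\wh G$ and $\wh S$ be formed like $G$ and $S$ with the factors of the back-substitution phase. Put $\wh V=(I-\wh A)^{-1}$, $\wh W=(I-\wh G\wh S)^{-1}$, and
\[
\mathcal X=G^{1/2}\wh VV^{-1}G^{-1/2},\qquad \mathcal Y=G^{-1/2}W^{-1}\wh W\wh GG^{-1/2}.
\]

\begin{theorem}\label{thm:compare}
Let $2\eta\kappa<1$ and $\delta=4\eta\kappa/(1-2\eta\kappa)$. For every elimination order and every choice of the matrices $E$ with $\|E\|\le\sigma$,
\[
\|\mathcal Y\mathcal X-I\|\le\delta,\qquad \|\mathcal X-I\|\le\delta,\qquad\|\mathcal Y-I\|\le\delta .
\]
In particular, if {\rm(H1)} and {\rm(H2)} hold with $\nu=0$, then $\|\wh x-x\|_M\le\delta\|x\|_M$.
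\end{theorem}

\begin{proof}
\emph{Step 1: the comparison problem.} For integers $0\le k\le\log_2\kappa$, let $t_k=2^k\beta$ and let $P_k$ be the spectral projector of $B$ for $[t_k,2t_k)$. These projectors sum to $I$. With $\one$ the vector of ones, define
\[
D_0=\diag(t_k),\qquad D_\sigma=D_0-\sigma\one\one\tp,\qquad\theta=2\sigma/\beta=2\eta\kappa.
\]
Since $\sum_k1/t_k\le2/\beta$, the Cauchy--Schwarz inequality gives $\sigma(\one\tp v)^2\le\theta\,v\tp D_0v$. In particular, $D_\sigma$ is positive definite.

A subscript $0$ or $\sigma$ on $M,G,S,A,W,V$ will mean that $B$ is replaced by $D_0$ or $D_\sigma$. As $R$ is positive semidefinite,
\begin{equation}\label{loewner}
(1-\theta)\,v\tp M_0v\le v\tp M_\sigma v\le v\tp M_0v\qquad\text{for all }v.
\end{equation}

\emph{Step 2: majorization.} For $X\in\RR^{m\times m}$, let $[X]$ be the matrix with entries $\|P_kXP_l\|$. For a matrix with $m\times m$ blocks, apply this operation to each block. With inequalities between matrices read entrywise,
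\[
[X+Y]\le[X]+[Y],\qquad[XY]\le[X][Y],\qquad\|X\|\le\|[X]\|.
\]
Write $(\wh X,X)\lhd(X_\sigma,X_0)$ if
\[
[X]\le X_0\qquad\text{and}\qquad[\wh X-X]\le X_\sigma-X_0.
\]
This implies $[\wh X]\le X_\sigma$. The relation is preserved by sums and by nonnegative multiples. It is also preserved by products, since
\[
[\wh X\wh Y-XY]\le[\wh X-X][\wh Y]+[X][\wh Y-Y]\le(X_\sigma-X_0)Y_\sigma+X_0(Y_\sigma-Y_0)=X_\sigma Y_\sigma-X_0Y_0.
\]

For $\mu\ge0$ we have $[(B+\mu I)^{-1}]\le(D_0+\mu I)^{-1}$ and $[E]\le\sigma\one\one\tp$. The spectral radius of $\sigma(D_0+\mu I)^{-1}\one\one\tp$ is at most $\theta<1$. Comparing Neumann series term by term gives
\[
\big((B+\mu I+E)^{-1},(B+\mu I)^{-1}\big)\lhd\big((D_\sigma+\mu I)^{-1},(D_0+\mu I)^{-1}\big).
\]
All $\omega_j$ and all edge weights are nonnegative. Hence $(\wh X,X)\lhd(X_\sigma,X_0)$ for each of $X=G$, $S$, $GS$ and $A$. By nilpotency, the same holds for $X=W$ and $X=V$.

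\emph{Step 3: evaluation of the majorant.} We have
\[
W^{-1}\wh W=I+(\wh G\wh S-GS)\wh W,\qquad \wh VV^{-1}=I+\wh V(\wh A-A),
\]
and the same identities hold for the comparison matrices. Therefore
\[
(W^{-1}\wh W,I)\lhd(W_0^{-1}W_\sigma,I),\qquad(\wh VV^{-1},I)\lhd(V_\sigma V_0^{-1},I).
\]
Multiply these two relations with the one for $G$ placed between them, and apply \eqref{subst} to $D_\sigma$ and $D_0$. This yields
\[
[W^{-1}\wh W\wh G\wh VV^{-1}-G]\le W_0^{-1}(M_\sigma^{-1}-M_0^{-1})V_0^{-1}.
\]
By Lemma \ref{lem:mono}, $g_i(t)\ge g_i(t_k)/2$ on $[t_k,2t_k)$, so $[G^{-1/2}]\le\sqrt2\,G_0^{-1/2}$. With $Z=W_0G_0^{1/2}$ we obtain
\[
[\mathcal Y\mathcal X-I]\le2Z^{-1}(M_\sigma^{-1}-M_0^{-1})(Z^{-1})\tp .
\]
Since $ZZ\tp=M_0^{-1}$, \eqref{loewner} shows that the right-hand side has norm at most $2\theta/(1-\theta)=\delta$. The $2$-norm is monotone on nonnegative matrices, which proves the first bound.

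Setting the matrices $E$ of one phase to zero makes $\mathcal Y=I$ or $\mathcal X=I$. This gives the other two bounds. Finally, if $\nu=0$, then $\wh x=\wh W\wh G\wh Vy$ and
\[
G^{-1/2}W^{-1}(\wh x-x)=(\mathcal Y\mathcal X-I)G^{1/2}Vy.
\]
The last assertion follows from \eqref{energy}.
\end{proof}

\subsection{Forward error of the complete algorithm}

In this subsection we assume (H1), (H2) and
\begin{equation}\label{small}
\eta\kappa\le\frac1{10},\qquad\tau:=L\nu\sqrt\kappa\le\frac1{200}.
\end{equation}
For $j\le N'$ we have $(B+\mu_jI+E)^{-1}=(B+\lambda_jI+E)^{-1}\wh\varphi_j$. The error in $\omega_j$ therefore changes $\wh\varphi_jz_{j-1}$ by a relative amount of at most $\nu(\beta+\lambda_j)/(\beta+\lambda_j-\sigma)\le10\nu/9$. After including the addition, every computed step \eqref{steps} has the form
\begin{equation}\label{step}
z_j=(I+E_j')\wh\varphi_jz_{j-1},\qquad\|E_j'\|\le(1+\nu)(1+\tfrac{10}9\nu)-1\le2.13\nu .
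\end{equation}

Consider a sum $b_0+\sum_\pi s_\pi(B)b_\pi$ as in \eqref{reduction} or \eqref{back}. Each term passes through at most $n$ steps \eqref{step}, one closing multiplication and $L-1$ additions. Moreover, $\|\wh\varphi_j\|\le\varphi_j(\beta-\sigma)$ and $(1+2.13\nu)^n(1+\nu)^L-1\le3.2L\nu$. The computed sum is thus
\begin{equation}\label{sumerr}
b_0+\sum_\pi\wh s_\pi b_\pi+e,\qquad\|e\|\le3.2L\nu\Big(\|b_0\|+\sum_\pi s_\pi(\beta-\sigma)\|b_\pi\|\Big).
\end{equation}
The errors $E_j'$ made in applying $g_i(B)$ need a finer estimate.

\begin{lemma}\label{lem:backward}
Let $g=g_i$. The computed value of $g(B)b$ equals $\wh g\,(b+\Delta)$, where
\[
\|B^{-1/2}\Delta\|\le4\tau\|g(B)^{1/2}(b+\Delta)\|,\qquad
\|g(B)^{1/2}\Delta\|\le4\tau\|B^{1/2}g(B)(b+\Delta)\|.
\]
\end{lemma}

\begin{proof}
Let $(\alpha,\chi)$ be either of the pairs of functions $(t^{-1/2},g^{1/2})$ and $(g^{1/2},t^{1/2}g)$. Put $h(t)=tg(t)$. In both cases $\chi\le\alpha$, because $h\le1$. We first show that
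\begin{equation}\label{sup}
\|(\alpha/F_j)(B)\|\,\|(F_j/\chi)(B)\|\le\sqrt\kappa .
\end{equation}
Let $s$ and $t$ be eigenvalues of $B$, and let $Q=\alpha(s)F_j(t)/(F_j(s)\chi(t))$. If $t\ge s$, then $F_j(t)/F_j(s)\le1$, and for the two pairs respectively
\[
Q^2\le\frac1{sg(t)},\qquad Q^2\le\frac{h(s)}{h(t)}\,\frac1{sg(t)}.
\]
If $t<s$, then $F_j(t)/F_j(s)\le g(t)/g(s)$, and respectively
\[
Q^2\le\frac{h(t)}{h(s)}\,\frac1{tg(s)},\qquad Q^2\le\frac1{tg(s)}.
\]
By Lemma \ref{lem:mono}, all four bounds are at most $\kappa$. This proves \eqref{sup}.

Write $z_j=\wh F_j(b+\Delta_j)$, with $\Delta_0=0$ and $\Delta=\Delta_N$. By \eqref{step} and Lemma \ref{lem:theta},
\[
\Delta_j-\Delta_{j-1}=F_j(B)^{-1}(I+\Theta_j)^{-1}E_j'(I+\Theta_j)F_j(B)(b+\Delta_{j-1}).
\]
The product of the three middle matrices has norm at most $\frac53\cdot2.13\nu=3.55\nu$. From \eqref{sup} and $\chi\le\alpha$ we get
\[
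\|\alpha(B)(\Delta_j-\Delta_{j-1})\|\le3.55\nu\sqrt\kappa\,\big(\|\chi(B)b\|+\|\alpha(B)\Delta_{j-1}\|\big).
\]
Since $N\le L$, induction gives $\|\alpha(B)\Delta\|\le\gamma\|\chi(B)b\|$ with $\gamma=\exp(3.55\tau)-1$. To conclude, use $\|\chi(B)b\|\le\|\chi(B)(b+\Delta)\|+\|\alpha(B)\Delta\|$ and $\gamma/(1-\gamma)\le4\tau$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $B$ and $R$ satisfy assumptions {\rm(1)} and {\rm(2)}. Let the algorithm \eqref{reduction}, \eqref{back} be run in any elimination order, with the monotone pairing \eqref{factors}, \eqref{steps}. If the errors satisfy {\rm(H1)}, {\rm(H2)} and \eqref{small}, then
\[
\|\wh x-x\|_M\le\Big(\frac{4\eta\kappa}{1-2\eta\kappa}+100L\nu\sqrt\kappa\Big)\|x\|_M .
\]
\end{theorem}

\begin{proof}
By homogeneity, assume $\|x\|_M=1$. Then $\|G^{1/2}Vy\|=1$ and $\|y\|\le\sqrt\Lambda$. Since $\delta\le1/2$, the matrices $\mathcal X$, $\mathcal Y$ and $\mathcal Y\mathcal X$ have norm at most $3/2$.

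Put $t=\beta-\sigma$. The nonnegative $n\times n$ matrix $C=G(\beta)^{1/2}S(t)$ is bounded entrywise by
\[
G(t)^{1/2}S(t)=G(t)^{-1/2}-G(t)^{-1/2}\big(I-G(t)S(t)\big).
\]
By Lemma \ref{lem:mono} and \eqref{LDL}, both terms on the right have norm at most $\sqrt\Lambda$. Hence $\|C\|\le2\sqrt\Lambda$.

\emph{Reduction phase.} By Lemma \ref{lem:backward}, the computed $q_i$ is $\wh q_i=\wh g_i\wt p_i$, where $\wt p=\wh p+\Delta$. With $c=\|G^{1/2}\wt p\|$,
\[
\|G^{1/2}\Delta\|\le\|\mathcal B^{-1/2}\Delta\|\le4\tau c .
\]
Lemma \ref{lem:theta} gives $\|\wh q_i\|\le\frac54g_i(\beta)^{1/2}\|g_i(B)^{1/2}\wt p_i\|$. By \eqref{sumerr}, we thus have $\wh p=y+\wh A\wt p+e$ with
\[
\|\mathcal B^{-1/2}e\|\le3.2L\nu\beta^{-1/2}\big(\|y\|+\tfrac54\|C\|c\big)\le\tau(3.2+8c).
\]
It follows that $\wt p=\wh V(y+e+\Delta)$, that is,
\begin{equation}\label{ptilde}
G^{1/2}\wt p=\mathcal XG^{1/2}V(y+e+\Delta).
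\end{equation}
By \eqref{energy}, $c\le\frac32\big(1+\tau(3.2+12c)\big)$, so $c\le1.7$. Consequently,
\begin{equation}\label{redbounds}
\|G^{1/2}V(e+\Delta)\|\le24\tau,\qquad\|G^{1/2}\Delta\|\le7\tau,\qquad\|G^{1/2}\wh p\|\le1.8 .
\end{equation}

\emph{Back-substitution phase.} Put $\xi=\|\wh x\|_M$. By \eqref{sumerr} and Lemma \ref{lem:backward},
\[
\wh x=\wh G(\wh p+\wh S\wh x+e'+\Delta'),
\]
where $e'$ comes from the sums and $\Delta'$ from the applications of $g_i(B)$. Lemma \ref{lem:mono} gives $g_i(\beta)^{1/2}\|\wh p_i\|\le\sqrt\kappa\,\|g_i(B)^{1/2}\wh p_i\|$. Hence
\[
\|G^{1/2}e'\|\le3.2L\nu\big(\sqrt\kappa\,\|G^{1/2}\wh p\|+\|C\|\|\wh x\|\big)\le3.2\tau(1.8+2\xi).
\]
The second estimates in Lemmas \ref{lem:backward} and \ref{lem:theta} give
\[
\|G^{1/2}\Delta'\|\le4\tau\cdot\tfrac43\|\mathcal B^{1/2}\wh x\|\le\tfrac{16}3\tau\xi.
\]
Thus $w=e'+\Delta'-\Delta$ satisfies $\|G^{1/2}w\|\le\tau(13+12\xi)$, and $\wh x=\wh W\wh G(\wt p+w)$.

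Combining this with \eqref{ptilde}, we obtain
\[
G^{-1/2}W^{-1}(\wh x-x)=(\mathcal Y\mathcal X-I)G^{1/2}Vy+\mathcal Y\mathcal XG^{1/2}V(e+\Delta)+\mathcal YG^{1/2}w .
\]
Theorem \ref{thm:compare}, \eqref{energy} and \eqref{redbounds} now give
\[
\|\wh x-x\|_M\le\delta+\tau(55.5+18\xi).
\]
Since $\xi\le1+\|\wh x-x\|_M$, \eqref{small} implies $\xi\le2$. The error is therefore at most $\delta+100\tau$.
\end{proof}

\subsection{Sharpness of the estimates}

The results of this subsection concern the worst errors that the error models permit. They are not statements about a particular computer arithmetic.

\begin{theorem}\label{thm:sharp}
Under {\rm(H1)} and {\rm(H2)}, the ratio $\|\wh x-x\|_M/\|x\|_M$ can equal
\begin{enumerate}[\rm(a)]
\item $\eta\kappa/(1-\eta\kappa)$ with $\nu=0$, for every admissible pair $B,R$, every order and every $\eta<1/\kappa$;
\item $(n-1)\nu\sqrt{\kappa/8}$ with $\eta=0$, for every $n\ge2$, every $\kappa\ge2$ and suitable tridiagonal $B,R$.
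\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $E=-\sigma I$ in every solve. Then $\wh x=(M-\sigma I)^{-1}y$ by \eqref{subst}. Choose $x$ with $Mx=\beta x$.

(b) Let $i$ be the index eliminated last and $\beta=2/\kappa$. Take $B=\diag(\beta,1)$ and $R=I-\mathbf e_i\mathbf e_i\tp$, with $x_i=(1,0)\tp$ and all other blocks zero. The factors of $g_i$ are $1+1/t$, then $n-2$ factors equal to $1$, then $1/(t+1)$. In the back-substitution the exact $z_1$ is $(1+\beta,0)\tp$, so each of the $n-1$ additions may commit the error $(0,\nu)\tp$. Then $\wh x_i-x_i=(0,(n-1)\nu/2)\tp$, while $\|x\|_M=\sqrt\beta$.
\end{proof}

Next we show that neither the pairing of \cite{DHM} nor absolute accuracy of the zeros suffices for a bound of order $\kappa\uu$, even for fixed $n$.

\begin{theorem}\label{thm:bad}
Let $0<\uu<\beta\le1$, $m=1$, $n=7$, $B=\beta$, $x=\mathbf e_2$ and
\[
R=[\,0\,]\oplus\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}\oplus I_3 .
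\]
Use the odd-even order, and suppose that all operations are exact except in one of the following ways:
\begin{enumerate}[\rm(a)]
\item the pairing of \cite{DHM} is used, and the first increment in the computation of $q_2$ is multiplied by $1+\uu$;
\item either pairing is used, and the smallest eigenvalue of $R[\{1,2,3\}]$ is stored with the error $-\uu$.
\end{enumerate}
Then
\[
\|\wh x-x\|>\frac{\uu}{27\beta^2}\ge\frac{\kappa^2\uu}{432}\|x\|,\qquad\|\wh x-x\|_M>\frac{\kappa^{3/2}\uu}{432}\|x\|_M .
\]
\end{theorem}

\begin{proof}
We have $\kappa=(3+\beta)/\beta\le4/\beta$. From $q=(I-GS)x$ we get $q_2=1$ and $p_4=0$. Also $S_{24}=1/(2+\beta)\ge1/3$. Since $(0,1,1,1,0,0,0)\tp$ is a null vector of $R$, we have $g_4=(M^{-1})_{44}\ge1/(3\beta)$. For $g_2$, the relevant eigenvalues are $\mu_1=\lambda_1=0$ and $\mu_2=(3-\sqrt5)/2>1/3$.

In case (a), the first factor $1-\mu_2/(\beta+\mu_2)$ becomes $(\beta-\uu\mu_2)/(\beta+\mu_2)$. Hence $\wh q_2=1-\uu\mu_2/\beta$ and $|\wh x_4|=g_4S_{24}\uu\mu_2/\beta$.

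In case (b), $g_2$ is multiplied by $\beta/(\beta-\uu)$ and $g_4$ by the reciprocal. Hence $\wh x_4=g_4S_{24}\uu/\beta$.

In both cases $|\wh x_4-x_4|>\uu/(27\beta^2)$. The second assertion follows from $\|\wh x-x\|_M\ge\sqrt\beta\,\|\wh x-x\|$ and $\|x\|_M\le\sqrt\Lambda$.
\end{proof}

\begin{remark}
Let $\uu\le2^{-10}$ and $\beta=32\sqrt\uu$. Move $\beta/2$ from $B$ to $R$, divide the system by $8$, and replace the zero entries next to the diagonal of $R$ by sufficiently small negative numbers. The hypotheses of \cite{DHM} then hold, and by continuity the relative error in the $2$-norm still exceeds $1/27648$, however small $\uu$ is. This does not conflict with the estimates of \cite{DHM}, which concern single products.
\end{remark}

\subsection{The ECR algorithm for special systems}\label{sec:special}

Let $B$ and $R$ now be symmetric positive definite tridiagonal matrices, as stored in the computer and without the shift \eqref{normal}. We use the standard model of floating-point arithmetic, without overflow or underflow.

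By \cite[Theorem 3.2]{Higham}, Gaussian elimination for a symmetric positive definite tridiagonal system $Hz=b$, with sufficiently small unit roundoff $\uu$, gives
\begin{equation}\label{higham}
(H+E_H)\wh z=b,\qquad|E_H|\le\Big(\frac{(1+\uu)^3}{1-\uu}-1\Big)|H| .
\end{equation}
For such matrices $\||H|\|=\|H\|$, by a diagonal similarity with entries $\pm1$.

\begin{corollary}\label{cor:fl}
Let the monotone pairing be used, and let the shifted systems be formed and solved by Gaussian elimination with unit roundoff $\uu$. For some $\nu\le2\uu$, suppose that each required eigenvalue $\mu$ is known with error at most $\frac\nu2\lambda_{\min}(B+\mu I)$, and that the vector additions and closing multiplications have unit roundoff at most $\nu$. If
\[
\varepsilon:=55\kappa\uu+100n\nu\sqrt\kappa\le\tfrac12,
\]
then $\|\wh x-x\|_M\le\varepsilon\|x\|_M$.
\end{corollary}

\begin{proof}
For $j\le N'$, let $\wt\omega_j$ be the exact difference of the two approximate eigenvalues. Then (H2) holds.

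The error in $\mu$, its rounding and its addition to the diagonal of $B$ produce a matrix $H=B+\mu I+E_1$. Here $E_1$ is diagonal and $\|E_1\|\le((1+\uu)^3-1)\Lambda<\beta$, so $H$ is positive definite. The right-hand side $\wt\omega_jz_{j-1}$ incurs at most three roundings per component: one for each factor and one for the product. It is thus multiplied by a diagonal matrix $\Phi$ with $\|\Phi^{-1}-I\|\le(1-\uu)^{-3}-1$.

By \eqref{higham}, the equation in (H1) holds with $E=\Phi^{-1}(H+E_H)-(B+\mu I)$. Since $\uu\le1/110$,
\[
\|E\|\le\big((1+\uu)^6(1-\uu)^{-4}-1\big)\Lambda\le\frac{10\uu}{1-10\uu}\Lambda\le11\uu\Lambda.
\]
Now apply Theorem \ref{thm:main} with $\eta=11\uu$ and $L=n$. The condition $\varepsilon\le1/2$ implies \eqref{small}, and then $\delta\le5\eta\kappa$.
\end{proof}

The choice $\nu=2\uu$ covers zeros of relative accuracy $\uu$, with both solution phases run entirely in working precision. It gives $\varepsilon=(55\kappa+200n\sqrt\kappa)\uu$. The choice $\nu=\uu/n$ needs about $\log_2n$ guard bits in the zeros and the sums, and it gives $\varepsilon\le155\kappa\uu$.

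Bisection with unit roundoff $\uu'$ has absolute error $\mathcal O(\uu'\|R\|)$ \cite{BMW}. It therefore delivers the required zeros when $\uu'$ is a small multiple of $\nu/\kappa$. This higher precision is used only in the preprocessing phase, which involves $R$ alone.

\begin{corollary}\label{cor:ref}
In Corollary \ref{cor:fl}, assume also that $\varepsilon\sqrt\kappa\le1$. Let $x^+$ result from one step of iterative refinement, with the residual and the update computed in working precision. Then, with an absolute implied constant,
\[
\|y-Mx^+\|=\mathcal O(\uu+\varepsilon^2)\|M\|\|x\|.
\]
In particular, if $\kappa\le\uu^{-1/2}$, $n\nu\le2\uu^{3/4}$ and $\uu$ is below an absolute constant, then $x^+$ has normwise backward error $\mathcal O(\uu)$.
\end{corollary}

\begin{proof}
We have $\|\wh x\|\le(1+\varepsilon\sqrt\kappa)\|x\|\le2\|x\|$. Each component of the residual has at most seven terms, and $\||R|\|+\||B|\|=\Lambda$. The computed residual is therefore $r=y-M\wh x+\rho$ with $\|\rho\|=\mathcal O(\uu)\Lambda\|x\|$.

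The exact correction $d=M^{-1}r$ satisfies
\[
\|d\|_M\le\varepsilon\|x\|_M+\beta^{-1/2}\|\rho\|=\mathcal O(\varepsilon)\sqrt\Lambda\,\|x\|.
\]
The computed correction satisfies $\|\wh d-d\|_M\le\varepsilon\|d\|_M$. Hence
\[
\|y-M(\wh x+\wh d)\|=\|M(d-\wh d)-\rho\|=\mathcal O(\varepsilon^2+\uu)\Lambda\|x\|.
\]
Since $\|\wh d\|=\mathcal O(\varepsilon\sqrt\kappa)\|x\|$, rounding the update adds only $\mathcal O(\uu)\Lambda\|x\|$.

Under the last hypotheses, $\varepsilon\le255\sqrt\uu$. Then $\|x^+-x\|=\mathcal O(\kappa\uu)\|x\|$, and so $\|x\|\le2\|x^+\|$ for small $\uu$. The matrix $(y-Mx^+)(x^+)\tp/\|x^+\|^2$ is a backward error of norm $\mathcal O(\uu)\|M\|$.
\end{proof}

Finally, consider two discretizations of the Poisson equation with $m=n$. For the five-point scheme, $\kappa=\cot^2\frac{\pi}{2n+2}\ge n^2/4$. For the Legendre--Galerkin method \cite{Shen,DHM}, each of $B$ and $R$ has the diagonal entries
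\[
\frac2{(4i-3)(4i+1)}\qquad\text{or}\qquad\frac2{(4i-1)(4i+3)},\qquad i=1,\dots,n.
\]
The ratio of the first and last diagonal entries of $M$ shows that again $\kappa\ge n^2/4$. In both cases, with zeros of relative accuracy $\uu$ and both solution phases in working precision, Corollary \ref{cor:fl} gives
\[
\|\wh x-x\|_M\le455\,\kappa\uu\,\|x\|_M\qquad\text{whenever }\kappa\uu\le1/910.
\]

\appendix
\section{The proof of Lemma \ref{lem:theta}}

The norm $\|X\|_*=\max\{\|X\|,\|B^{1/2}XB^{-1/2}\|\}$ is submultiplicative, and it equals the $2$-norm on functions of $B$. Let $E_l$ be the perturbation in the $l$th solve, and put
\[
Z_l=(B+\mu_lI)^{-1}E_l,\qquad Q_l=(I+Z_l)^{-1}Z_l.
\]
For $t\ge\beta$ we have $\sqrt t/(t+\mu_l)\le(\beta+\mu_l)^{-1/2}$. Since $\sigma\le\beta/10$, it follows that
\[
\|Z_l\|_*\le\frac1{10}\Big(\frac\beta{\beta+\mu_l}\Big)^{1/2},\qquad
\|Q_l\|_*\le\rho_l:=\frac19\Big(\frac\beta{\beta+\mu_l}\Big)^{1/2}.
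\]
Let $\psi_l(t)=\omega_l/(t+\lambda_l)$ for $l<N$, let $\psi_N=1$, and put $\zeta_l=\rho_l\psi_l(\beta)$. From $(B+\mu_lI+E_l)^{-1}=(I-Q_l)(B+\mu_lI)^{-1}$ we obtain
\[
\wh\varphi_l=\big(I-Q_l\psi_l(B)\big)\varphi_l(B),\qquad\|\wh\varphi_l\|_*\le(1+\zeta_l)\varphi_l(\beta).
\]
Telescoping the difference $\wh F_j-F_j(B)$ gives
\begin{equation}\label{telescope}
\Theta_j=-\sum_{l=1}^j\wh\varphi_j\cdots\wh\varphi_{l+1}\,Q_l\,\Big(\frac{\psi_lF_l}{F_j}\Big)(B).
\end{equation}
The function $\psi_lF_l/F_j$ equals $1$ if $l=j=N$. Otherwise it equals
\[
\frac{\omega_l}{t+\lambda_j}\prod_{k=l}^{j-1}\frac{t+\mu_{k+1}}{t+\lambda_k}\quad(j<N),\qquad
\omega_l\prod_{k=l}^{N-1}\frac{t+\mu_{k+1}}{t+\lambda_k}\quad(j=N).
\]
By \eqref{interlace} it is nonnegative and nonincreasing, so its norm at $B$ is its value at $\beta$. In the resulting bound for each term of \eqref{telescope}, the factors $\varphi_k(\beta)$ cancel. Hence
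\[
\|\Theta_j\|_*\le\sum_{l=1}^j\zeta_l\prod_{k=l+1}^j(1+\zeta_k)=\prod_{l=1}^j(1+\zeta_l)-1 .
\]

For $0<a\le b$ one has $(b-a)/(b\sqrt a)\le2(a^{-1/2}-b^{-1/2})$. Together with $\lambda_l\le\mu_{l+1}$, this yields
\[
\zeta_l\le\frac{2\sqrt\beta}9\Big(\frac1{\sqrt{\beta+\mu_l}}-\frac1{\sqrt{\beta+\mu_{l+1}}}\Big)\quad(l<N),\qquad
\zeta_N\le\frac{2\sqrt\beta}{9\sqrt{\beta+\mu_N}} .
\]
Therefore $\sum_l\zeta_l\le2/9$, and $\|\Theta_j\|_*\le\exp(2/9)-1<1/4$. \qed

\begin{thebibliography}{99}

\bibitem{AM} P. Amodio and F. Mazzia, Backward error analysis of cyclic reduction for the solution of tridiagonal systems, Math. Comp., 62 (1994), pp. 601--617.

\bibitem{BMW} W. Barth, R. S. Martin, and J. H. Wilkinson, Calculation of the eigenvalues of a symmetric tridiagonal matrix by the method of bisection, Numer. Math., 9 (1967), pp. 386--393.

\bibitem{BM} D. A. Bini and B. Meini, The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond, Numer. Algorithms, 51 (2009), pp. 23--60.

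\bibitem{BGN} B. L. Buzbee, G. H. Golub, and C. W. Nielson, On direct methods for solving Poisson's equations, SIAM J. Numer. Anal., 7 (1970), pp. 627--656.

\bibitem{DHM} X. Diao, J. Hu, and S. Ma, Theoretical analysis of the extended cyclic reduction algorithm, arXiv preprint, April 2022.

\bibitem{FV} D. G. Feingold and R. S. Varga, Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem, Pacific J. Math., 12 (1962), pp. 1241--1250.

\bibitem{Heller} D. Heller, Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems, SIAM J. Numer. Anal., 13 (1976), pp. 484--496.

\bibitem{Higham} N. J. Higham, Bounding the error in Gaussian elimination for tridiagonal systems, SIAM J. Matrix Anal. Appl., 11 (1990), pp. 521--530.

\bibitem{MR} S. Massei and L. Robol, A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients, arXiv:2301.06781, 2023.

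\bibitem{MODW} J. S. Maybee, D. D. Olesky, P. van den Driessche, and G. Wiener, Matrices, digraphs, and determinants, SIAM J. Matrix Anal. Appl., 10 (1989), pp. 500--519.

\bibitem{NP} G. T. Nguyen and F. Poloni, Componentwise accurate Brownian motion computations using cyclic reduction, arXiv:1605.01482, 2016.

\bibitem{RT} T. Rossi and J. Toivanen, A nonstandard cyclic reduction method, its variants and stability, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 628--645.

\bibitem{Shen} J. Shen, On fast direct Poisson solver, inf-sup constant and iterative Stokes solver by Legendre--Galerkin method, J. Comput. Phys., 116 (1995), pp. 184--188.

\bibitem{Sw} P. N. Swarztrauber, A direct method for the discrete solution of separable elliptic equations, SIAM J. Numer. Anal., 11 (1974), pp. 1136--1150.

\bibitem{SS} P. N. Swarztrauber and R. A. Sweet, Efficient FORTRAN Subprograms for the Solution of Elliptic Equations, NCAR Technical Report TN/IA-109, 1975.

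\bibitem{YP} P. Yalamov and V. Pavlov, Stability of the block cyclic reduction, Linear Algebra Appl., 249 (1996), pp. 341--358.

\end{thebibliography}
\end{document}
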